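# Pairs Are Free: Optimal Coalition Regret for Auto Tuning Multiple Hyper-parameters

Claude

*Autonomous unpublished manuscript*

## Abstract

Contextual bandit algorithms have hyper-parameters that must be selected online. The Syndicated Bandits framework assigns one EXP3 learner to each of $L$ hyper-parameters, which ensures that no change of a single hyper-parameter would have been profitable. We ask what it costs to ensure the same for every joint change of at most $k$ hyper-parameters, with no assumption on how they interact. We call this quantity the coalition regret. Syndicated Bandits can have linear coalition regret already for $k=2$. For every fixed $k\ge2$, with $n$ candidates per hyper-parameter and $T\ge(nL)^k\log^2(eL)$ rounds, we show that the minimax coalition regret is $\tilde\Theta(\sqrt{n^kL^{k-2}T})$. Thus guarding all pairs costs only logarithmic factors more than guarding one pair, whereas guarding all triples costs a factor $\sqrt L$ more than guarding one triple. The optimal tuner is obtained by minimax duality. We also give an explicit polynomial-time tuner that is within a factor $\tilde O(\sqrt L)$ of optimal.

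## 1 Introduction

In the contextual bandit problem, a player repeatedly observes the features of some arms, pulls one, and sees only that arm's reward. Algorithms such as LinUCB [1] are widely used for recommendation and advertising. They depend on hyper-parameters, including an exploration rate, a regularizer and, in larger models, step sizes. No validation set is available in advance, so these must be selected while the algorithm runs.

Suppose there are $L$ hyper-parameters with $n$ candidates each. Treating every combination as an arm costs regret of order $\sqrt{n^LT}$. Ding et al. [2] introduced Syndicated Bandits to avoid this cost. Each hyper-parameter has its own EXP3 learner [3], and all learners receive the same reward. Each learner guarantees that changing its own hyper-parameter would not have helped. However, hyper-parameters interact. A larger step size may help only together with a stronger regularizer, and no learner is responsible for noticing this.

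In this work, we ask how much regret is needed to guard against *every joint change of at most $k$ hyper-parameters*. The case $k=1$ is what the syndicate controls, and $k=L$ includes competing with the best combination. We obtain three results.

1. The syndicate can suffer linear regret for $k=2$. In particular, Proposition 1 of [2], which compares it with the best combination, does not hold at its stated generality.
2. An explicit tuner achieves $\tilde O(\sqrt{n^kL^{k-1}T})$ in time polynomial in $n$ and $L$ for fixed $k$.
3. The optimal rate for fixed $k\ge2$ is $\tilde\Theta(\sqrt{n^kL^{k-2}T})$. The upper bound holds for every horizon and against adaptive environments. The lower bound holds for a fixed reward table when $T\ge(nL)^k\log^2(eL)$.

For pairs, the optimal rate is $\tilde\Theta(n\sqrt T)$. The tuner sees one number per round and is compared with about $n^2L^2$ alternatives, yet $L$ enters its regret only through logarithms.

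## 2 Related work

Online tuning of contextual bandits was studied in [4, 2] and extended to continuous hyper-parameters in [5]. Corralling [6] treats each combination as a base algorithm, so its cost is exponential in $L$. Factored bandits [7] avoid this cost by assuming that the best value of each coordinate does not depend on the others. We restrict the changes being compared and leave the rewards arbitrary.

Coalition regret is an instance of $\Phi$-regret. Swap regret algorithms [8] control it at a cost exponential in $L$. The fixed-point reduction of [9], with EXP3 running over the changes, gives $\tilde O(\sqrt{n^kL^kT})$. This is the best bound we know how to derive from earlier work, and we improve it by a factor $L$. Local regret [10] and low-degree swap deviations [11] are related restrictions, studied with full information. In game theory, joint changes appear in strong coarse correlated equilibria [12] and in recent work on computing equilibria against coalitions [13]. The bandit guarantee for coalitions in [14] concerns sums of unilateral changes. To our knowledge, the minimax bandit rate for joint changes has not been studied.

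Several of our tools are borrowed. The sampler is the usual representation of the stationary law of an overwriting walk [15]. The Bayesian reduction follows [16, 17]. Our permanent removal of light vertices resembles the freezing technique of [18], and our dyadic rebuilding follows the idea of [19].

**Notations:** We write $A\lesssim B$ or $A=\tilde O(B)$ if $A\le C_k\log^{C_k}(nLT)\,B$ for a constant $C_k$ depending only on $k$. We assume $n\ge2$ and $L\ge k$, and write $h_j=\sum_{i=1}^j1/i$.

## 3 Preliminaries

A *configuration* is an element of $\mathcal X=\{0,\dots,n-1\}^L$. Before round $t$, the environment determines a table $f_t:\mathcal X\to[0,1]$, which may depend on its own randomness and on past configurations and rewards. The tuner selects $x_t$ and observes only a reward $Y_t\in[0,1]$ with conditional mean $f_t(x_t)$.

In the setting of [2], $f_t(x)$ is the expected reward of the arm that would be pulled with hyper-parameters $x$, given the actual history. Every sequence of tables arises this way: take two arms with rewards $0$ and $1$, and an algorithm that pulls the second with probability $f_t(x)$.

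A *move* $\phi$ assigns values to a nonempty set $S(\phi)$ of at most $k$ coordinates. Let $\Phi$ be the set of moves, and let $\phi\circ x$ be $x$ overwritten by $\phi$. The *coalition regret* is
$$R_k(T)=\max_{\phi\in\Phi}\ \mathbb E\sum_{t=1}^T\big[f_t(\phi\circ x_t)-f_t(x_t)\big].$$
Let $R_k^*(T)$ be its infimum over tuners of the supremum over environments.

In Syndicated Bandits without warm-up, each learner starts with unit weights and independently draws candidate $j$ with probability $p_j=\beta/n+(1-\beta)w_j/\sum_iw_i$. Here $\beta=\min\{1,\sqrt{n\log n/((e-1)T)}\}$. It then multiplies the drawn weight by $\exp(\beta Y_t/(np_j))$.

**Proposition 1.** *Syndicated Bandits has $R_1(T)\le2\sqrt{(e-1)nT\log n}$. For $n=2$ and $L\ge2$, there is a deterministic sequence of tables on which it has $R_2(T)\ge T/2-O(\sqrt T)$.*

A learner's estimator is unbiased for the reward with all other learners at their *actual* choices. The telescoping argument in [2] uses it with some of them frozen at the comparator, and this is the step that fails. Our example makes no claim about their $\tilde O(T^{2/3})$ bound for linear bandit algorithms with warm-up.

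## 4 A two-layer structure for tuning against joint changes

The top layer of our tuner maintains a distribution $q$ over moves. The bottom layer turns it into a configuration as follows.

Let $\omega$ be a Poisson process on $\Phi\times(0,\infty)$ with intensity $\nu=q\otimes dz$. A point $(\psi,z)$ represents the move $\psi$ made $z$ time units ago, and we call $z$ its *age*. Define $x(\omega)$ by giving each coordinate the value written by the youngest point that touches it, or $0$ if there is none. Let $\pi_q$ be the law of $x(\omega)$. Only the youngest copy of each move matters, so one exponential variable per move suffices for sampling.

**Algorithm 1: Auto tuning by overwriting**

**Input:** $T$, $D=k\sum_{j=1}^k\binom{L-1}{j-1}n^j$ and $\eta=(DT)^{-1/2}$. Start with uniform $q_1$. For $t=1,\dots,T$:

1. Draw independent exponential ages $z_\phi$ with rates $q_t(\phi)$.
2. Let $x_t$ take each coordinate from the youngest move touching it. Run the contextual bandit algorithm with $x_t$ and observe $Y_t$.
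3. For each $\phi$, let $\sigma_\phi=\min\{z_\psi:\psi\ne\phi,\ S(\psi)\cap S(\phi)\ne\emptyset\}$ and
$$\hat\ell_t(\phi)=\frac{(1-Y_t)\,\mathbf 1\{z_\phi<\sigma_\phi,\ \sigma_\phi\ge1/T\}}{1-\exp(-q_t(\phi)\sigma_\phi)}.$$
4. Set $q_{t+1}(\phi)\propto q_t(\phi)\exp(-\eta\hat\ell_t(\phi))$.

### 4.1 Regret analysis

The bottom layer makes a random move neutral on average.

**Lemma 1.** *For every $F:\mathcal X\to\mathbb R$ and $x\sim\pi_q$, we have $\sum_\phi q(\phi)\,\mathbb EF(\phi\circ x)=\mathbb EF(x)$.*

Moves with disjoint supports commute. Hence one reward evaluates every move that has not been overwritten, and the variance depends on $D=O(n^kL^{k-1})$ instead of $|\Phi|$.

**Theorem 1.** *Algorithm 1 uses $O(k|\Phi|)$ arithmetic operations per round and satisfies*
$$R_k(T)\le2\sqrt{DT}\,\log(eT|\Phi|)+1.$$

## 5 The optimal tuner for multiple hyper-parameters

Algorithm 1 learns about a move only when that move is drawn. The same configuration can also be assembled from pieces of other moves. Using this information saves another factor $\sqrt L$.

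### 5.1 Regret analysis

**Theorem 2.** *For every fixed $k\ge2$ and all $n,L,T$,*
$$R_k^*(T)=\tilde O\big(\sqrt{n^kL^{k-2}T}\big).$$

By minimax duality, we may assume that the environment and the comparator move have a known prior. The tuner plays $\pi_{q_t}$, where $q_t$ is the posterior of that move. Its regret depends on how well samples from $\pi_q$ evaluate $\phi\circ x$.

To bound this, we split $\phi$ into a *head*, its most frequently rewritten coordinate, and a *tail*, the other $k-1$ coordinates. Each part can be written by another move containing it. That move also writes unwanted coordinates, so we choose one whose unwanted values are already present, and remove the point that used to supply them. The variance then factors into about $n$ for the head and $n^{k-1}L^{k-2}$ for the tail. A peeling argument shows that the comparator is unlikely to have both too little probability of its own and too few substitutes. The proof is in Appendix A.3.

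**Remark 1.** Suppose only two of the $L$ hyper-parameters affect the rewards, and the tuner does not know which two. Then $R_2$ includes the regret against the best combination, which is therefore $\tilde O(n\sqrt T)$.

## 6 Lower bound

**Theorem 3.** *Let $m=\binom Lk(n-1)^k$ and $T\ge mh_L^2$. For every tuner there is a fixed table with Bernoulli rewards on which*
$$R_k(T)\ge\frac{\sqrt{mT}}{16(1+h_k)^3L}.$$

Since $m\ge(nL/2k)^k$, this matches Theorem 2. For $k=2$, the rate is tight for all $T\ge n^2$, because tables depending on two coordinates contain the $n^2$-armed bandit problem [3]. The following table omits logarithmic factors.

| Tuner | $k=1$ | $k=2$ | fixed $k\ge3$ |
|---|---|---|---|
| Syndicated Bandits [2] | $\sqrt{nT}$ | linear | linear |
| Reduction of [9] with EXP3 | $\sqrt{nLT}$ | $nL\sqrt T$ | $\sqrt{n^kL^kT}$ |
| Algorithm 1 | $\sqrt{nT}$ | $n\sqrt{LT}$ | $\sqrt{n^kL^{k-1}T}$ |
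| Optimal | $\sqrt{nT}$ | $n\sqrt T$ | $\sqrt{n^kL^{k-2}T}$ |

## 7 Conclusion

We determined the cost of tuning against all joint changes of $k$ hyper-parameters. At the $\sqrt T$ rate, the dependence on $L$ can be polylogarithmic exactly when $k\le2$. Two questions remain. Theorem 2 is an existence result, and we do not know whether a polynomial-time tuner attains it. For $k\ge3$, we also do not know the optimal rate at horizons much shorter than $(nL)^k$.

## A Appendix

### A.1 Proof of Proposition 1

Given the past, each learner's draw is independent of the other draws. The first claim is therefore the EXP3 bound of [3], applied to each learner.

For the second claim, let the reward be $\mathbf 1\{x_1=x_2=0\}$ for $t\le T/4$ and $\mathbf 1\{x_1=x_2=1\}$ afterwards. The first two learners always have identical weights. Put $W=\log(w_0/w_1)$. Each positive reward changes $W$ by an amount whose absolute value is in $[\beta/2,1]$.

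In the first phase $W\ge0$, so each round pays with conditional probability at least $1/4$. With probability $1-O(1/T)$, at least $T/32$ rounds pay, and the phase ends with $W\ge\beta T/64$.

In the second phase, a round pays with probability at most $\beta^2\le1/T$ while $W\ge\log(2/\beta)$. The expected number of payments in this region is at most one, and leaving it requires $\Omega(\sqrt T)$ payments. By Markov's inequality it is left with probability $O(T^{-1/2})$. The syndicate thus earns at most $T/4+O(\sqrt T)$ in expectation. The move setting both coordinates to $1$ earns at least $3T/4$. ∎

### A.2 Proof of Lemma 1 and Theorem 1

The youngest point of $\omega$ has a move $\psi\sim q$. The remaining points, shifted in age, form an independent copy $\omega'$. Since $x(\omega)=\psi\circ x(\omega')$, Lemma 1 follows.

For Theorem 1, condition on the past and on $f_t$, and let $\ell_t(\phi)=1-\mathbb Ef_t(\phi\circ x_t)$. Fix all ages except $z_\phi$. These determine $\phi\circ x_t$ and $\sigma_\phi$. The event $z_\phi<\sigma_\phi$ has probability $1-\exp(-q_t(\phi)\sigma_\phi)$, and on it $x_t=\phi\circ x_t$. Moreover, $\sigma_\phi$ is exponential with some rate $r_\phi\le1$. Hence
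$$\ell_t(\phi)-1/T\le\mathbb E\hat\ell_t(\phi)\le\ell_t(\phi).$$
Using $1/(1-e^{-y})\le1+1/y$, we get
$$q_t(\phi)\,\mathbb E\hat\ell_t(\phi)^2\le q_t(\phi)+\mathbb E\frac{\mathbf 1\{\sigma_\phi\ge1/T\}}{\sigma_\phi}\le q_t(\phi)+r_\phi\log\frac{eT}{r_\phi}.$$
Each move overlaps at most $D$ others, so $\sum_\phi r_\phi\le D$. Since $r\log(1/r)\le r\log|\Phi|+1/|\Phi|$, the last display sums to at most $2D\log(eT|\Phi|)$.

By Lemma 1, the expected regret against $\phi$ is $\mathbb E\sum_t(\langle q_t,\ell_t\rangle-\ell_t(\phi))$. The exponential weights inequality for nonnegative losses bounds this by
$$1+\frac{\log|\Phi|}\eta+\frac\eta2\,\mathbb E\sum_{t,\psi}q_t(\psi)\hat\ell_t(\psi)^2\le1+2\sqrt{DT}\log(eT|\Phi|).$$
A round can be implemented by recording the two youngest moves at each coordinate. ∎

### A.3 Proof of Theorem 2

Put $q_0=1/(T|\Phi|)$ and
$$K=\lceil C\log(nLT)\rceil,\qquad M=C'K,\qquad\Lambda=C''M^2,\qquad\varepsilon=(L+3)e^{-K/8}.$$
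The constants $C',C'',C$ are chosen in this order, sufficiently large in terms of $k$.

#### A.3.1 Useful Lemmas

In this subsection $q$ is fixed. Addition of point sets means union, and densities of random points are taken with respect to $\nu$.

For a partial assignment $v$, let $\tau_v(\omega)$ be the smallest age of a point touching $S(v)$. Let $Q(v)$ be the total $q$-mass of moves touching $S(v)$. For a single coordinate $l$ we write $Q_l$ and call it the *rate* of $l$. Note that $\sum_lQ_l\le k$.

Write $\|G\|^2=\mathbb EG(x(\omega))^2$. Define the *cost* $c_q(\phi)$ as the least $c\ge0$ such that
$$\mathbb EG(\phi\circ x(\omega))\le c\|G\|+1/T\qquad\text{for all }G:\mathcal X\to[0,1].$$
Lemma 1 applied to $G^2$ gives $c_q(\phi)\le q(\phi)^{-1/2}$.

We use two standard facts.

* **Mecke's formula** [20, Chapter 4]. For $H\ge0$, with the sum over ordered tuples of distinct points,
$$\mathbb E\sum_{y_1,\dots,y_j\in\omega}H(y,\omega)=\int\mathbb EH(y,\omega+y_1+\dots+y_j)\,\nu^j(dy).$$
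* **Finner's inequality** [21]. Suppose events $A_i$ are determined by independent random elements, each used by at most $k$ of the events. Then $\mathbb P(\bigcap_iA_i)\le\prod_i\mathbb P(A_i)^{1/k}$.

**Lemma 2 (insertion).** *Let $\xi=(\xi_1,\dots,\xi_j)$ be random points independent of $\omega$. Suppose $\xi_i$ has conditional density at most $\beta_i$ given the earlier points. Then*
$$\mathbb EG(x(\omega+\xi))\le\Big(j!\prod_i(1+\beta_i)\Big)^{1/2}\|G\|.$$

*Proof.* Let $W(\omega)$ be the sum of the joint density of $\xi$ over tuples of distinct points of $\omega$. By Mecke's formula, $\mathbb EH(\omega+\xi)=\mathbb E[H(\omega)W(\omega)]$ for $H\ge0$. In particular, $\mathbb EW^2=\mathbb EW(\omega+\xi)$.

Expand $W(\omega+\xi)$ according to the set $A$ of positions filled by points of $\xi$. There are at most $j!$ ways to fill them. Mecke's formula integrates out the other positions and leaves a marginal density, which is at most $\prod_{i\in A}\beta_i$. Thus $\mathbb EW^2\le j!\prod_i(1+\beta_i)$, and Cauchy–Schwarz finishes the proof. ∎

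Fix $\lambda_1\ge\lambda_2\ge q_0/2$ and $\theta_1,\theta_2>0$. Call the scales *close* if $\lambda_1<K\lambda_2$. Set
$$p_1=\frac{\theta_1\theta_2}{\Lambda\lambda_2},\qquad p_2=\frac{\theta_1\theta_2}{\Lambda\lambda_1},\qquad p_*=\begin{cases}p_2&\text{if the scales are close,}\\ \infty&\text{otherwise.}\end{cases}$$

A *split move* is a move of size $k$ written as $(a,b)$. The head $a$ assigns one coordinate, whose rate is in $[\lambda_1/2,4\lambda_1]$. The tail $b$ assigns the other coordinates, whose rates are at most $4\lambda_2$.

A set of distinct split moves is the edge set of a bipartite graph between heads and tails. For a vertex $v$, let
$$m_p(v)=\sum_{\psi\text{ at }v}\min\{q(\psi),p\}.$$
A tail $b$ is *spread* if $m_{p_2}(b)\ge\theta_2$. The graph is a *core* if every non-isolated head has $m_{p_1}\ge\theta_1$ and every non-isolated tail has $m_{p_*}\ge\theta_2$.

**Lemma 3 (exchange).** *Let $\phi=(a,b)$ be an edge of a core, and let $\{v,v'\}=\{a,b\}$. If $v=a$, assume $0<u\le1/\lambda_1$ and put $\theta=\theta_1$. If $v=b$, assume $u>0$ and that either $\lambda_1u\ge K$ or $b$ is spread, and put $\theta=\theta_2$.*

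*There is a random tuple $I$ of one or two points, independent of $\omega$, with the following properties. Its first point has density at most $2K/(\theta u)$, and its second has conditional density at most $1$. For every fixed set $\xi$ of at most four points, every $u'\ge0$ and every $F:\mathcal X\to[0,1]$,*
$$\begin{aligned}&\mathbb E\big[F(v\circ x(\omega+\xi));\ \tau_v(\omega+\xi)\ge u,\ \tau_{v'}(\omega+\xi)\ge u'\big]\\&\qquad\le M\,\mathbb E\big[F(x(\omega+\xi+I));\ \tau_{v'}(\omega+\xi+I)\ge u'\big]+\varepsilon.\end{aligned}$$

*Proof.* **A walk on the core.** From a head, choose an edge with probability proportional to $\min\{q,p_1\}$. From a spread tail use $\min\{q,p_2\}$, and from any other tail use $q$. This walk has three properties.

* **(W1)** A step takes the edge $\psi$ with probability at most $q(\psi)/\theta_1$ from a head, and at most $q(\psi)/\theta_2$ from a tail.
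* **(W2)** Starting from a head, the second edge is $\psi$ with probability at most $(p_1/\theta_1)\,q(\psi)/\theta_2=q(\psi)/(\Lambda\lambda_2)$. Starting from a spread tail, the bound is $q(\psi)/(\Lambda\lambda_1)$.
* **(W3)** A step from a head or a spread tail reaches a vertex containing a given coordinate with probability at most $4/\Lambda$.

For (W3), at most $4\lambda_2/\theta_2$ non-isolated tails contain the coordinate, and each is reached with probability at most $\theta_2/(\Lambda\lambda_2)$. The argument for heads is the same.

Let $\psi_1,\psi_2,\psi_3$ be the edges of the walk started at $v$.

A Poisson process with intensity at least $\nu/2$ touches every coordinate of rate at least $\lambda_1/2$ before age $K/(2\lambda_1)$, except with probability $Le^{-K/8}$. Call this event *coverage*.

**The case $v=b$ and $\lambda_1u\ge K$.** Let $I=(\psi_1,z)$, with $z$ uniform on $(u/2,u)$. Its density is bounded by (W1). Under coverage for $\omega$, the head of $\psi_1$ is hidden by a younger point. If also $\tau_b(\omega+\xi)\ge u$, inserting $I$ writes exactly $b$ and leaves $\tau_a$ unchanged. This proves the claim in this case.

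**Exchanges.** In the remaining cases put $\bar u=\min\{u,1/\lambda_1\}\ge u/K$. Draw independent uniform ages
$$z_1\in(\bar u/2,\bar u),\qquad z_2\in(0,1/\lambda_1),\qquad z_3\in(1/\lambda_2,2/\lambda_2).$$
An *exchange* consists of points $I$ to insert, a point $y$ to delete, and a set of coordinates $U$.

* If $v=a$, write $\psi_1=(a,b')$ and $\psi_2=(a'',b')$. Set $I=(\psi_1,z_1)$, $y=(\psi_2,z_3)$ and $U=S(b')$.
* If $v=b$, write $\psi_1=(a',b)$, $\psi_2=(a',b')$ and $\psi_3=(a'',b')$. Set $I=((\psi_1,z_1),(\psi_3,z_3))$, $y=(\psi_2,z_2)$ and $U=S(a')\cup S(b')$.

By (W1) and (W2), $I$ has the required density bounds and $y$ has density at most $1/\Lambda$.

The exchange *fits* a point set $\zeta$ if
$$\tau_{b'}(\zeta)>2/\lambda_2,\qquad\tau_{a'}(\zeta)>1/\lambda_1,\qquad\tau_{a''}(\zeta)<1/\lambda_2.\tag{1}$$
The middle condition is omitted when $v=a$.

Suppose the exchange fits $\zeta$, that $U\cap S(\phi)=\emptyset$, and that $\tau_v(\zeta)\ge u$. The head $a''$ of the point of age $z_3$ is then hidden. The point $y$ writes $b'$, and $a'$ when it is defined, over $x(\zeta)$. The points of $I$ write these same values and also $v$. Therefore
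$$x(\zeta+I)=v\circ x(\zeta+y),\qquad\tau_{v'}(\zeta+I)=\tau_{v'}(\zeta+y).\tag{2}$$

**Finding an exchange inside $\omega$.** Draw $N\sim\mathrm{Poisson}(M)$ independent exchanges. Their points $y_i$ form a Poisson process with intensity at most $(M/\Lambda)\nu\le\nu/2$. We can thus realize $\omega=\omega^\circ+y_1+\dots+y_N$, where $\omega^\circ$ is an independent Poisson process with intensity between $\nu/2$ and $\nu$. Except with probability $e^{-K}$, we have $M/2\le N\le2M$.

If the scales are close, put $U^+=U\cup S(a'')$. Call the exchange *clean* if the moves touching $S(a'')$ and avoiding $U$ have total mass at least $\lambda_1/4$. Moves touching $U$ have total mass at most $4k\lambda_1$, so at most $16k^2$ choices for the coordinate of $a''$ are unclean. The set $U$ is determined before the last step of the walk, and that step starts at a spread tail. By (W3), the exchange is unclean with probability at most $64k^2/\Lambda$.

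If the scales are not close, put $U^+=U$ and call every exchange clean. In both cases $|U^+|\le k+1$, and (W3) gives $\mathbb P(l\in U^+)\le12/\Lambda$ for every $l$.

Call an exchange *spoiled* if it is unclean, or if its set $U^+$ meets $S(\phi)$, the support of a point of $\xi$, or the set $U^+$ of an earlier exchange. Given $N\le2M$ and the earlier exchanges, this has probability at most
$$\frac{64k^2+12\,(5k+2M(k+1))}{\Lambda}\le\frac1{4M}.$$
Hence fewer than $K$ exchanges are spoiled, except with probability $\binom{N}{K}(4M)^{-K}\le2^{-K}$.

The unspoiled sets $U^+$ are pairwise disjoint, and each spoiled set meets at most $k+1$ of them. So at least $M/2-(k+2)K\ge M/4$ exchanges are unspoiled and have $U^+$ disjoint from that of every other exchange. Call these *isolated*.

Condition on the exchanges. For each isolated one, let $A_i$ be the event that $\omega^\circ$ satisfies (1), omitting the last condition if the scales are not close. The first two conditions hold with probability at least $e^{-8k}$. For close scales, cleanliness supplies the last condition with probability at least $1-e^{-1/8}$, using moves that avoid $U$ and hence independently. Thus $\mathbb P(A_i)\ge\gamma:=e^{-8k}(1-e^{-1/8})$.

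The event $A_i$ depends only on moves touching $U_i^+$, and a move touches at most $k$ of these sets. By Finner's inequality, no $A_i$ occurs with probability at most $(1-\gamma)^{M/(4k)}\le e^{-K}$. If the scales are not close, coverage for $\omega^\circ$ supplies the omitted condition. Altogether, some isolated exchange $i$ fits $\omega^\circ$ except with probability $\varepsilon$.

This exchange also fits $\zeta=\omega+\xi-y_i$, because no point of $\xi$ and no other $y_j$ touches $U_i$. Indeed, the support of $y_j$ lies in $U_j^+$ unless $v=a$ and the scales are not close. In that case its extra coordinate has rate at least $\lambda_1/2>4\lambda_2$, so it is not in $U_i$.

By (2), outside an event of probability $\varepsilon$, the integrand on the left of the lemma is at most
$$\sum_{i=1}^NF\big(x(\omega+\xi-y_i+I_i)\big)\,\mathbf 1\{\tau_{v'}(\omega+\xi-y_i+I_i)\ge u'\}.$$
Mecke's formula for the Poisson process of exchanges gives the result. ∎

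If $|S(\phi)|<k$, define $J(\phi)=Q(\phi)$. Otherwise, let $J(\phi)$ be the mass of moves touching at least two coordinates of $S(\phi)$. Then $J(\phi)\ge q(\phi)$. Counting the moves $\phi$ to which a given move contributes shows that
$$\sum_\phi J(\phi)\lesssim n^kL^{k-2}.\tag{3}$$

**Lemma 4 (cost of a move).** *Let $q(\phi)\ge q_0$. If $|S(\phi)|<k$, then $c_q(\phi)\lesssim\sqrt{J(\phi)/q(\phi)}$. If $\phi=(a,b)$ is a split move, then*
$$c_q(\phi)\lesssim\sqrt{\frac{J(\phi)}{q(\phi)}}+\sqrt{\frac{\lambda_1\lambda_2}{\theta_1\theta_2}}$$
*in each of the following cases:*

1. *$q(\phi)>p_1$;*
2. *$q(\phi)>p_2$ and the scales are close;*
3. *$\phi$ is an edge of a core, and either $b$ is spread or $q(\phi)>p_2$.*

*Proof.* Discard the event that $\omega$ has a point of age below $1/(2T)$. Its probability is at most $1/(2T)$.

For a scale $\lambda$, divide the remaining ages into *classes*. The top class is $[1/\lambda,\infty)$, and the others are $[u,2u)$ with $u=2^{-j}/\lambda$ and $j\ge1$. Each class is named by its left endpoint $u$. For $\lambda\ge q_0/2$, the number of relevant classes is $\lesssim1$.

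**Small moves and ties.** Suppose $|S(\phi)|<k$, or restrict to the event $\tau_a=\tau_b$. Almost surely, the youngest point touching $\phi$ is then of a kind counted in $J=J(\phi)$. Classify its age at scale $J$.

In a class $u$ other than the top, Mecke's formula bounds the contribution to $\mathbb EG(\phi\circ x(\omega))$ by
$$Ju\ \mathbb E\big[G(\phi\circ x(\omega+\xi));\ \tau_\phi(\omega+\xi)\ge u\big],$$
where $\xi$ is an independent point of density at most $1/(Ju)$. In the top class, $Ju=1$ and we omit $\xi$.

On this event, applying $\phi$ is the same as inserting $(\phi,z)$ with $z$ uniform on $(0,u)$. That point has density at most $1/(q(\phi)u)$. By Lemma 2, each class contributes $\lesssim\sqrt{J/q(\phi)}\,\|G\|$.

**Distinct first points.** On $\tau_a\ne\tau_b$, classify $\tau_a$ at scale $\lambda_1$ and $\tau_b$ at scale $\lambda_2$. By Mecke's formula, the pair of classes $(u_1,u_2)$ contributes at most
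$$\rho_1\rho_2\,\mathbb E\big[G(\phi\circ x(\omega+\xi));\ \tau_a(\omega+\xi)\ge u_1,\ \tau_b(\omega+\xi)\ge u_2\big].\tag{4}$$
Here $\rho_1=Q(a)u_1$, $\rho_2=Q(b)u_2$, and $\xi$ consists of independent points with densities at most $1/\rho_1$ and $1/\rho_2$. For a top class, omit its point and put $\rho_i=1$. In all cases $\rho_i\sqrt{1+1/\rho_i}\lesssim\sqrt{\lambda_iu_i}$.

We bound (4) in one of two ways. The first is to insert $\phi$ at a uniform age below $\min\{u_1,u_2\}$. Since $q(\phi)\le4\lambda_1$, Lemma 2 gives
$$(4)\lesssim\sqrt{\frac{\lambda_1\lambda_2\max\{u_1,u_2\}}{q(\phi)}}\ \|G\|.$$
We always have $\max\{u_1,u_2\}\le1/\lambda_2$, so this suffices if $q(\phi)>p_1$. If $\lambda_1u_2<K$, then $\max\{u_1,u_2\}\le K/\lambda_1$, so it suffices if $q(\phi)>p_2$. This covers cases 1 and 2, and the classes in case 3 for which $b$ is not spread and $\lambda_1u_2<K$.

For the remaining classes, apply Lemma 3 with $v=b$ and $F=G(a\circ\,\cdot)$. Add the inserted points to $\xi$, and apply it again with $v=a$, $F=G$ and $u'=0$. At most five points have now been added to $\omega$. Since $\theta_i\le4\lambda_i$ in a nonempty core, Lemma 2 bounds the main term by
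$$\lesssim M^2\sqrt{\lambda_1u_1\cdot\lambda_2u_2\cdot\frac{K}{\theta_1u_1}\cdot\frac K{\theta_2u_2}}\ \|G\|\lesssim\sqrt{\frac{\lambda_1\lambda_2}{\theta_1\theta_2}}\ \|G\|.$$
The additive error is at most $\rho_1\rho_2(M+1)\varepsilon$, with $\rho_i\le4k$. For large $C$, these errors sum to at most $1/(2T)$. ∎

#### A.3.2 Formal Proof

**Step 1: Bayesian reduction.** Let the tuner round each reward randomly to $\{0,1\}$, preserving its mean. After conditioning on the environment's randomness and the rounding variables, we have a deterministic adaptive environment with binary tables. Averaging recovers the original expected regret.

There are finitely many such environments and finitely many deterministic tuners. By von Neumann's minimax theorem, it suffices to bound the expected regret against $\phi^*$ under an arbitrary known prior on the pair (move $\phi^*$, environment).

Let $\mathcal F_t$ contain the configurations and rewards before round $t$. Put $q_t(\phi)=\mathbb P(\phi^*=\phi\mid\mathcal F_t)$, and draw $x_t\sim\pi_{q_t}$ with fresh randomness. The process $q_t$ is a martingale, and for a stopping time $\sigma$,
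$$\mathbb P(\phi^*=\phi,\ \sigma\le T)=\mathbb E[q_\sigma(\phi);\ \sigma\le T].\tag{5}$$
The same holds conditionally on an earlier time. In particular, $\min_tq_t(\phi^*)\ge q_0$ except with probability $1/T$.

Define
$$g_{t,\phi}(x)=\mathbb E[f_t(x)\mid\mathcal F_t,\phi^*=\phi]-\mathbb E[f_t(x)\mid\mathcal F_t],\qquad d_t=\mathbb E_{x\sim\pi_{q_t}}\,g_{t,\phi^*}(x)^2.$$
By Lemma 1, the Bayesian regret equals $\mathbb E\sum_t\mathbb E_{x\sim\pi_{q_t}}g_{t,\phi^*}(\phi^*\circ x)$. Each summand is at most $1$. It is also at most $c_t\sqrt{d_t}+1/T$, where $c_t=c_{q_t}(\phi^*)$.

Two Bernoulli laws whose means differ by $g$ have Hellinger affinity at most $1-g^2/2$. Bayes' rule therefore gives
$$\mathbb E\Big[\sqrt{q_t(\phi^*)/q_{t+1}(\phi^*)}\ \Big|\ \mathcal F_t,\phi^*\Big]\le e^{-d_t/2}.$$
Iterating and using $q_{T+1}\le1$, we obtain $\mathbb E\exp(\sum_td_t/2)\le\sum_\phi\sqrt{q_1(\phi)}\le\sqrt{|\Phi|}$. Thus $\sum_td_t\le2\log(T|\Phi|)$ except with probability $1/T$.

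Let $\mathcal E$ be the event $\min_tq_t(\phi^*)\ge q_0$. By Cauchy–Schwarz, it remains to prove
$$\mathbb E\Big[\mathbf 1_{\mathcal E}\Big(\sum_tc_t^2\Big)^{1/2}\Big]\lesssim\sqrt{n^kL^{k-2}T}.\tag{6}$$

**Step 2: the term involving $J$.** Let $J_t$ be $J$ computed from $q_t$. It is linear in $q_t$, hence a martingale. By (5) and (3), for every $r>0$,
$$\mathbb P\big(\exists t:\ q_t(\phi^*)\le J_t(\phi^*)/r^2\big)\le r^{-2}\sum_\phi J_1(\phi)\lesssim n^kL^{k-2}/r^2.$$
Consequently $\mathbb E\max_t\sqrt{J_t(\phi^*)/q_t(\phi^*)}\lesssim\sqrt{n^kL^{k-2}}$.

Let $\Gamma\ge1$ be the factor hidden in Lemma 4, and put
$$Z_t=\mathbf 1_{\mathcal E}\Big(c_t-\Gamma\sqrt{J_t(\phi^*)/q_t(\phi^*)}\Big)_+.$$
It suffices to prove (6) with $Z_t$ in place of $c_t$. We have $Z_t\le q_0^{-1/2}$, and $Z_t=0$ if $|S(\phi^*)|<k$.

**Step 3: tracking the rates.** Each rate $Q_l(t)$ is a martingale. *Retire* coordinate $l$ permanently when its rate is below $q_0$. Before retirement, *update* it at round $1$ and whenever its rate leaves $(A/2,2A)$, where $A$ is its rate at the previous update. Its *level* is the largest power of two not exceeding its rate at the latest update. An unretired coordinate of level $\lambda$ has rate in $[\lambda/2,4\lambda]$.

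Consider the convex function $H(r)=r\log r-L^{-1}\log(r+q_0)$. If $A\ge q_0$ and $A'\notin(A/2,2A)$, then
$$H(A')-H(A)-H'(A)(A'-A)\ge c\,(A'+1/L)$$
for an absolute constant $c>0$. For a coordinate not retired at round $1$, the total increase of $H(Q_l(t))$ is at most $(Q_l(1)+1/L)\log(2/q_0)$. Optional stopping at successive updates gives
$$\mathbb E\sum_l\ \sum_{t:\ l\text{ updated at }t}\big(Q_l(t)+1/L\big)\lesssim1.\tag{7}$$

A *block* is specified by a length $2^j\le T$, a start $s\le T$ that is a positive multiple of $2^j$, levels $\lambda_1\ge\dots\ge\lambda_k$, and a position $i_0\in\{1,\dots,k\}$.

Let $B_i$ be the set of unretired coordinates of level $\lambda_i$ at round $s$. For $i=i_0$, keep only those updated during $(s-2^j,s]$. A move of size $k$ *belongs* to the block if its coordinates, sorted by decreasing level at round $s$ with ties broken by index, lie in $B_1,\dots,B_k$ respectively. It is *active* at $t\in[s,s+2^j)$ if none of its coordinates is updated or retired during $(s,t]$.

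An active move is a split move, with its first coordinate as head. The block has at most $N_1=n|B_1|$ heads and $N_2=n^{k-1}\prod_{i\ge2}|B_i|$ tails. Put
$$V=\lambda_1\lambda_2N_1N_2.$$

On $\mathcal E$, a comparator of size $k$ is active in some block at every round $t$. To see this, let $t_0\le t$ be the latest update of any of its coordinates. Choose the largest $j$ for which $s=2^j\lfloor t/2^j\rfloor\ge t_0$. Maximality gives $s-2^j<t_0\le s$, as required.

**Step 4: peeling within a block.** Fix a block and condition on $\mathcal F_s$. Let $Z$ be the maximum of $Z_t$ over rounds when $\phi^*$ is active in the block, or zero if there are none. We claim that
$$\mathbb E[Z\mid\mathcal F_s]\lesssim\sqrt V.\tag{8}$$

We may assume that some move belongs to the block, so $V\ge q_0^2/4$. Fix $\mu>0$ and set $\theta_i=\mu/N_i$. Start with the graph of all moves belonging to the block. At each of its rounds, perform the following operations using $q_t$. Deletions are permanent.

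1. Delete the edges that are no longer active.
2. While some non-isolated head has $m_{p_1}<\theta_1$, or some non-isolated tail has $m_{p_*}<\theta_2$, *peel* that vertex by deleting its edges. Use a fixed order to choose among such vertices.
3. *Flag* each tail that is not spread and has not been flagged before.

The remaining graph is a core.

Consider a peeling or flagging at round $\sigma$, with cap $p$ and threshold $\theta$. Let $E$ be the set of edges at that vertex just before the operation. By (5),
$$\mathbb P\big(\phi^*\in E\text{ and }q_t(\phi^*)\le p\text{ for some }t\ge\sigma\ \big|\ \mathcal F_\sigma\big)\le\sum_{\phi\in E}\min\{q_\sigma(\phi),p\}<\theta.$$
Each vertex is peeled at most once, and each tail is flagged at most once. The union of these events therefore has probability at most $N_1\theta_1+2N_2\theta_2=3\mu$.

Outside this union, suppose $\phi^*$ is active at round $t$.

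* If it was deleted by peeling its head, then $q_t(\phi^*)>p_1$.
* If it was deleted by peeling its tail, then $q_t(\phi^*)>p_*$. So the scales are close and $q_t(\phi^*)>p_2$.
* Otherwise it lies in the core. If its tail is not spread, that tail was flagged while $\phi^*$ was present, so $q_t(\phi^*)>p_2$.

On $\mathcal E$, Lemma 4 applies in each case and gives $Z_t\le\Gamma\sqrt V/\mu$. Hence $\mathbb P(Z>\Gamma\sqrt V/\mu\mid\mathcal F_s)\le3\mu$ for every $\mu>0$. Integrating this tail up to $q_0^{-1/2}$ proves (8).

**Step 5: summing over blocks.** There are $\lesssim1$ choices of length, levels and position. Fix one choice and index its blocks by their start $s$. We have
$$V_s=n^k\,(\lambda_1|B_1|)\,(\lambda_2|B_2|)\prod_{i\ge3}|B_i|,\qquad\lambda_i|B_i|\le2k,\qquad|B_i|\le L.$$
Charge each coordinate of $B_{i_0}$ to its latest update. The intervals $(s-2^j,s]$ are disjoint, so (7) gives
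$$\mathbb E\sum_s\lambda_{i_0}|B_{i_0}|\lesssim1,\qquad\mathbb E\sum_s|B_{i_0}|\lesssim L.$$
Use the first bound if $i_0\le2$ and the second otherwise. In either case $\mathbb E\sum_sV_s\lesssim n^kL^{k-2}$.

Finally, $(\sum_tZ_t^2)^{1/2}\le\sum_{\text{blocks}}2^{j/2}Z$. There are at most $T/2^j$ starts, so by (8) and Cauchy–Schwarz each choice contributes in expectation
$$\lesssim\sum_s2^{j/2}\,\mathbb E\sqrt{V_s}\le\Big(T\,\mathbb E\sum_sV_s\Big)^{1/2}\lesssim\sqrt{n^kL^{k-2}T}.$$
This proves (6) and the theorem. ∎

### A.4 Proof of Theorem 3

Let $|x|$ be the number of nonzero coordinates of $x$. Put $\kappa=1+h_k$ and $\Delta=\sqrt{m/T}/(4\kappa^2)$. For each of the $m$ configurations $y$ with $|y|=k$, define
$$f^0(x)=\tfrac12-\Delta h_{|x|},\qquad f^y(x)=f^0(x)+\kappa\Delta\,\mathbf 1\{x=y\}.$$
Since $T\ge mh_L^2$, all values lie in $[1/4,3/4]$. Suppose a tuner has coalition regret at most $R$ on each of these tables. Let $N$ count the rounds with $x_t\ne0$.

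Under $f^0$, resetting one nonzero coordinate to zero gains $\Delta/|x|$. Summing over the $L$ reset moves gives
$$\Delta\,\mathbb E_0N\le LR.$$

Choose $y$ that is played at most $T/m$ times in expectation under $f^0$. The Kullback–Leibler divergence between the histories under $f^0$ and $f^y$ is at most $(16/3)\kappa^2\Delta^2T/m$. By Pinsker's inequality,
$$\mathbb E_yN\le\mathbb E_0N+2\kappa\Delta T\sqrt{T/m}=\mathbb E_0N+\frac T{2\kappa}.$$

Under $f^y$, the move writing the nonzero coordinates of $y$ gains $\Delta$ at $x=0$ and loses at most $\Delta h_k$ elsewhere. Hence
$$R\ge\Delta\,(T-\kappa\,\mathbb E_yN)\ge\Delta T/2-\kappa LR.$$
It follows that $R\ge\Delta T/(4\kappa L)=\sqrt{mT}/(16\kappa^3L)$. ∎
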